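# Limits of Stable Feature Learning in Riemannian Preconditioned LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Pilanci proposed to scale the updates of the two LoRA factors by $r\times r$ inverse Gram matrices. They stated that Adam followed by this scaling learns stable features at infinite width with a single learning rate, at any rank $r$. We establish limits of this statement for the standard initialization and for Adam without its additive stabilizer. First, under their nondegeneracy assumptions, the statement fails for $r\ge2$ in every network whose first gradient has rank one. This includes their single-input setting, and no width-dependent choice of learning rate and positive damping repairs it. Second, on a Gaussian regression problem with any fixed batch size, the hidden features and outputs reach the order of the width $n$ in three steps, for any fixed learning rate and positive damping. On this problem, as long as the output factor takes its usual steps, any preconditioner chosen before seeing the batch must have norm $O(1/n)$ at the third step to be stable. This is the LoRA+ scale. Third, for Gaussian regression with a Gaussian low-rank target, we find the exact threshold. The damped method is stable in probability if and only if $r=1$, or both the batch size and the target rank are at least two.

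## 1. Introduction

Low-Rank Adaptation (LoRA) fine-tunes a frozen layer $W$ through an additive term $BA$ of small rank $r$ (Hu et al., 2021). When the width $n$ is large, the factors need steps of different sizes. Hayou et al. (2024a) showed that Adam should use a learning rate of order $1/n$ for $A$ and of order $1$ for $B$. Their prescription is called LoRA+.

Zhang and Pilanci (2024) proposed to obtain this balance from geometry. Let $g_A^t$ and $g_B^t$ be the gradients after Adam's entrywise normalization, and consider

$$A_{t+1}=A_t-P_t\,g_A^t,\qquad B_{t+1}=B_t-g_B^t\,Q_t. \tag{1}$$

Their Riemannian preconditioner is

$$P_t=\eta\,(B_t^TB_t+\delta I)^{-1},\qquad Q_t=\eta\,(A_tA_t^T+\delta I)^{-1}. \tag{2}$$

We call (1)–(2) *scaled Adam*. Their analysis takes $\delta=0$, and their algorithms add a damping $\delta>0$ to handle singular Gram matrices. Their Theorem 4.1 states that scaled Adam with $\eta=\Theta(1)$ achieves stable feature learning at any rank. The proof infers the size of $(B_t^TB_t)^{-1}$ from the size of the entries of $B_t$ (their Lemma A.3). This inference needs a lower bound on the smallest singular value of $B_t$, which entrywise sizes do not provide.

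We ask when the conclusion holds, and whether a better choice of learning rate, damping or preconditioner could make it hold in general. We prove three results.

* **Rank-one gradients.** Let $r\ge2$, and suppose the first gradient of the layer has rank one and the layer is nondegenerate (Assumption 4.2). For fixed $\eta,\delta>0$, the second step moves the hidden features by at least order $\sqrt n$. Under any tuning with $\delta>0$ that gives a first output increment of order one, it moves them by at least order $n^{1/4}$. The network and the loss are otherwise arbitrary.
* **General preconditioners.** We give a Gaussian regression problem on which $B_2^TB_2$ has one eigenvalue of order $n$ and a second of any prescribed order $m$, where $m=o(n)$ is an integer. Suppose the features are still bounded after two steps, and $Q_0,Q_1$ approach a positive multiple of the identity. Then the third step moves the features by exactly order $n\|P_2\|$, for every $P_2$ chosen before the batch is drawn.
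* **A threshold.** For Gaussian regression with a Gaussian target of rank $d$ and batch size $k$, damped scaled Adam is stable if and only if $r=1$ or $\min(k,d)\ge2$. The positive direction holds at every fixed step, even when $r$ is much larger than $k$ and $d$.

These are statements about the limit $n\to\infty$. They do not dispute the experiments of Zhang and Pilanci.

Section 2 fixes notation and Section 3 explains the mechanism. Sections 4–6 state the results, and Section 7 reviews earlier work. The proofs are in the appendices.

## 2. Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Scalar functions act entrywise, and $\operatorname{sign}(0)=0$. For nonnegative random variables,

* $\xi_n=O_P(a_n)$ means $\lim_{C\to\infty}\limsup_n\Pr(\xi_n>Ca_n)=0$;
* $\xi_n=\Omega_P(a_n)$ means $\lim_{c\downarrow0}\limsup_n\Pr(\xi_n<ca_n)=0$;
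* $\xi_n=\Theta_P(a_n)$ means both.

Ranks, batch size, step index and Adam's decay rates stay fixed as $n\to\infty$.

The factors are $A_t\in\mathbb R^{r\times n}$ and $B_t\in\mathbb R^{n\times r}$. We use the standard initialization: $B_0=0$, and $A_0$ has independent $N(0,1/n)$ entries.

At step $t\ge0$, the columns of $X_t\in\mathbb R^{n\times k}$ are the inputs to the layer. Let $G_t$ be the gradient of the loss with respect to the layer's weight matrix. Its rank is at most $k$, and the factor gradients are $B_t^TG_t$ and $G_tA_t^T$. Since adapters start at zero, $(G_0,X_0)$ is independent of $A_0$.

Adam with bias correction (Kingma and Ba, 2015) maps the gradient history of each entry to

$$\Phi_t(y_0,\dots,y_t)=\frac{\sum_{\ell\le t}\mu_{t\ell}\,y_\ell}{\big(\sum_{\ell\le t}\nu_{t\ell}\,y_\ell^2\big)^{1/2}},\qquad \mu_{t\ell}=\frac{(1-\beta_1)\beta_1^{t-\ell}}{1-\beta_1^{t+1}},\quad \nu_{t\ell}=\frac{(1-\beta_2)\beta_2^{t-\ell}}{1-\beta_2^{t+1}},$$

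with $\Phi_t(0)=0$. This defines $g_A^t$ and $g_B^t$. We allow any $0\le\beta_1<1$ and $0<\beta_2<1$. There is no weight decay. The additive stabilizer $\epsilon$ is zero, except in Appendix C.3.

When $\delta=0$, the inverses in (2) are pseudoinverses. For scaled Adam we put $\kappa=\eta/(1+\delta)$.

**Definition 2.1 (Stable feature learning).** Training is *stable* if, for every fixed $t\ge0$,

$$\|A_tX_t\|+\|A_{t+1}X_t\|+n^{-1/2}\|B_tA_tX_t\|=O_P(1),$$

and the output increment satisfies

$$\Delta_t:=n^{-1/2}\|(B_{t+1}A_{t+1}-B_tA_t)X_t\|=\Theta_P(1).$$

This is a version in probability of Definition A.1 of Zhang and Pilanci, evaluated on the current batch. Features that are unbounded in probability also violate their second-moment convention.

## 3. Theoretical Insights

The columns of the gradient $B^TG$ lie in the row space of $B$. Scaled gradient descent therefore never applies the large eigenvalue $\eta/\delta$ that the preconditioner has on $\ker B$. Entrywise normalization does not respect this subspace.

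For example, let $r=2$ and let every row of $B$ be $(2,1)$. For a single input $x\in\{\pm1\}^n$, the gradient of $A$ is proportional to $(2,1)^Tx^T$. Its sign is $\pm(1,1)^Tx^T$. The vector $(1,1)^T$ has a component of length $1/\sqrt5$ in $\ker B$. One preconditioned sign step thus moves $Ax$ by at least $\eta n/(\sqrt5\,\delta)$.

Normalization can also help, because it can raise the rank of $B$. The first update of $B$ involves $\operatorname{sign}(G_0A_0^T)$. If $G_0$ has rank one, so does this sign matrix. If the rows of $G_0$ spread over a plane, its columns sample $r$ different halfplane sign functions, and these are linearly independent. The threshold in Section 6 comes from the competition between the two effects.

## 4. Instability under Rank-One Gradients

A nonzero $G_0$ has rank one if the layer sees a single input vector. It also has rank one at any batch size if the layer's output enters the loss only through a fixed scalar linear head.

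**Theorem 4.1.** Let $r\ge2$, $n\ge6$ and $\eta,\delta>0$, and suppose $G_0$ has rank one. For every $\tau>0$, with probability at least $1-\tau-16r^2(r+1)/n$, scaled Adam satisfies

$$\|(A_2-A_1)x\|\ \ge\ \max\left\{\frac{\tau\kappa}{2\delta\sqrt{rn}},\ \frac{\eta}{2rn\kappa^2+\delta}\right\}\|g_A^1x\|\qquad\text{for all }x\in\mathbb R^n.$$

Zhang and Pilanci assume that inputs and normalized gradients have entries of order one, and that $g_Ax$ has order $n$. We need only the following form of these conditions.

**Assumption 4.2.** We have $\|X_0\|=\Theta_P(\sqrt n)$, the number of nonzero rows of $G_0$ is $\Omega_P(n)$, and $\|g_A^1X_1\|=\Omega_P(n)$.

**Corollary 4.3.** Let $r\ge2$. Suppose $G_0$ has rank one and Assumption 4.2 holds.

1. For fixed $\eta,\delta>0$, we have $\|(A_2-A_1)X_1\|=\Omega_P(\sqrt n)$.
2. For any sequences $\eta_n,\delta_n>0$ with $\Delta_0=\Theta_P(1)$, we have $\|(A_2-A_1)X_1\|=\Omega_P(n^{1/4})$.

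In particular, no choice of $\eta_n,\delta_n>0$ makes scaled Adam stable.

*Proof.* See Appendix B, which also applies to sign descent.

In the single-input setting with $r\ge2$, the undamped inverse therefore does not exist at the second step, and every positive damping is unstable. The pseudoinverse is treated in the next section.

The implementation of Zhang and Pilanci applies the preconditioner before Adam's normalization. This ordering does not remove the imbalance at batch size one. If the gradient of $A$ at $t=1$ is nonzero, the preconditioned gradient has the form $qx^T$ with $q\ne0$. The update then moves $Ax$ by order $\eta\|x\|_1$, as plain Adam does.

## 5. A Lower Bound for General Preconditioners

We next consider online Gaussian regression,

$$\mathcal L_t(A,B)=\tfrac12\|(BA-UV)X_t\|^2. \tag{3}$$

The batches $X_t$ have standard Gaussian entries. The target update is $UV$, where $U\in\mathbb R^{n\times d}$ and $V\in\mathbb R^{d\times n}$ has $N(0,1/n)$ entries. All entries of $A_0,V,X_0,X_1,\dots$ are independent of one another and of $U$.

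**Definition 5.1.** For integers $0\le m=o(n)$, *Problem $m$* is (3) with $d=1$, where $U$ has $n-m$ entries equal to $1$ and $m$ entries equal to $2$.

**Theorem 5.2.** Fix $r\ge2$ and $k\ge1$. Run (1) on Problem $m$, with $P_t,Q_t\in\mathbb R^{r\times r}$ arbitrary measurable functions of $A_0,V,X_0,\dots,X_{t-1}$. Suppose that $Q_0,Q_1\to\kappa I$ in probability for a constant $\kappa>0$, and that $\|A_2X_2\|=O_P(1)$. Then:

1. The two largest eigenvalues of $B_2^TB_2$ are $\Theta_P(n)$ and $\Theta_P(m)$. All others are zero.
2. $\|(A_3-A_2)X_2\|=\Theta_P(n\|P_2\|)$.

Stability therefore forces $\|P_2\|=O_P(1/n)$. At this state, no direction can receive an unbounded multiple of the LoRA+ step, however small its Gram eigenvalue is.

**Corollary 5.3.** Fix $r\ge2$ and $k\ge1$, and consider scaled Adam.

1. On Problem $1$, no sequences $\eta_n>0$ and $\delta_n\ge0$ give stability. If $\Delta_0=\Theta_P(1)$ and $\|A_2X_2\|=O_P(1)$, then $\|A_3X_2\|=\Omega_P(n)$.
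2. On Problem $0$, for all fixed $\eta,\delta>0$,
$$\|A_3X_2\|=\Theta_P(n),\qquad n^{-1/2}\|B_3A_3X_2\|=\Theta_P(n).$$

*Proof.* See Appendix C.

The norm condition is tight. Normalized gradients have bounded entries, so every network satisfies

$$\|(A_{t+1}-A_t)x\|=O(\|P_t\|\,\|x\|_1).$$

Hence $\|P_t\|=O(1/n)$ keeps the hidden increments bounded whenever $\|x\|_1=O(n)$.

This also determines how much damping is needed. Fix $\eta,\delta>0$ in $Q_t$, and give $P_t$ its own damping $\delta_n'>0$. Stability on Problem $0$ requires $\delta_n'=\Omega(n)$, because $\|P_2\|_2=\eta/\delta_n'$. Conversely, this damping bounds the hidden increments. But $\|B_t^TB_t\|=O(n)$, so $P_t$ is then within a constant factor of a scalar matrix.

## 6. A Sharp Threshold

For a Gaussian target, a rank-one first gradient is the only obstruction.

**Theorem 6.1.** Fix $r,k,d\ge1$, and let $U$ in (3) have independent standard Gaussian entries.

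1. If $r=1$ or $\min(k,d)\ge2$, scaled Adam is stable for all fixed $\eta>0$ and $\delta\ge0$. Moreover, for every $t\ge1$,
$$\lambda_{\min}(B_t^TB_t)=\Theta_P(n),\qquad \|(A_{t+1}-A_t)X_t\|=\Theta_P(1).$$
2. If $r\ge2$ and $\min(k,d)=1$, no sequences $\eta_n,\delta_n>0$ make scaled Adam stable.

*Proof.* See Appendix D.

The first gradient has rank $\min(k,d)$. A step of scaled gradient descent would thus leave $B_1$ rank deficient whenever $\min(k,d)<r$. With Adam, gradient rank two suffices for every $r$.

## 7. Literature Review

### 7.1 Feature Learning with LoRA

The width analysis of LoRA is due to Hayou et al. (2024a). Hayou et al. (2024b) showed that, under plain Adam, hidden features can grow with the width while outputs stay bounded. Later work studies the dependence on rank (Chen et al., 2026), initializations for asymmetric learning rates (Liao and Yu, 2026), and other stabilization methods (Wu et al., 2026). Yen et al. (2025) relate efficient feature learning to invariance under changes of factorization.

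The closest work is Zhang and Pilanci (2024), whose update and notion of stability we examine. We know of no earlier lower bound on feature growth for this update that covers all learning rates and dampings, and no earlier threshold for its stability.

### 7.2 Preconditioning and Damping

The metric behind (2) comes from Riemannian optimization (Mishra and Sepulchre, 2016). Tong et al. (2021) analyzed the corresponding gradient method. The need to damp nearly singular Gram matrices is known in overparameterized matrix recovery (Zhang et al., 2021; Xu et al., 2023). Li et al. (2026) note that the standard LoRA initialization lies where the undamped updates are undefined. Our lower bounds concern the steps after initialization, where Adam's normalization excites the small eigenvalues.

### 7.3 Rank Lifting

Becchetti et al. (2026) study how random sign features raise matrix rank. Proving linear independence by crossing one hyperplane at a time is a standard argument, used for example by Du et al. (2019). We apply it to the accumulated Adam trajectory. Our row-by-row limit is in the spirit of the infinite-width limits of adaptive optimizers of Yang and Littwin (2023), though we derive it directly.

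## 8. Conclusion

The Riemannian preconditioner does not by itself guarantee stable feature learning. At rank at least two, a rank-one first gradient in a nondegenerate layer defeats every learning rate and positive damping. Our regression example defeats the pseudoinverse as well, and it limits preconditioners of the input factor to the LoRA+ scale. For Gaussian targets, the method is stable once the batch size and target rank both reach two.

The positive result holds in probability, at fixed steps, and in the Gaussian model. Second-moment bounds and extensions to general networks remain open.

## Appendix A. Technical Lemmas

### A.1 Adam and Empirical Averages

The function $\Phi_t$ is odd and invariant under positive scaling. It is continuous away from the origin and, by Cauchy–Schwarz, bounded. We have

$$\Phi_0(y)=\operatorname{sign}(y),\qquad \Phi_1(0,y)=\omega\operatorname{sign}(y),\qquad \omega:=\mu_{11}/\sqrt{\nu_{11}}>0.$$

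Since $B_0=0$, we always have $g_A^0=0$ and $A_1=A_0$.

**Lemma A.1.** Let $t\ge1$ and fix $(y_0,\dots,y_{t-1})\ne0$. If $y$ has a density, then $\Phi_t(y_0,\dots,y_{t-1},y)$ has no atoms.

*Proof.* The function is analytic in $y\in\mathbb R$, and its limits at $\pm\infty$ are $\pm\mu_{tt}/\sqrt{\nu_{tt}}$. It is therefore nonconstant, and its level sets are countable. ∎

We use the following uniform law of large numbers (Newey and McFadden, 1994, Lemma 2.4).

**Lemma A.2.** Let $\zeta_j$ be i.i.d. and let $\mathcal O$ be an open subset of a Euclidean space. Suppose that, for each $\theta\in\mathcal O$, the function $f(\zeta_1,\cdot)$ is almost surely continuous at $\theta$. Suppose also that it has an integrable envelope on each compact subset of $\mathcal O$. Then $\bar f(\theta)=\mathbb Ef(\zeta_1,\theta)$ is continuous, and $n^{-1}\sum_{j\le n}f(\zeta_j,\theta)\to\bar f(\theta)$ in probability, uniformly on compact subsets.

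In particular, suppose $\theta_n$ converges in law to a limit that lies in $\mathcal O$ almost surely. Then the average at $\theta_n$ equals $\bar f(\theta_n)+o_P(1)$, even if $\theta_n$ depends on the sample.

### A.2 Dynamics of Gaussian Regression

For the loss (3), put

$$\Gamma_t=A_tX_t,\qquad Y_t=VX_t,\qquad M_t=\Gamma_tY_t^T.$$

If the $j$th row of $U$ is $u_j^T$, then the $j$th row of $B_t$ is $b_t(u_j)^T$, where $b_0=0$ and

$$p_t(u)=\Gamma_t\Gamma_t^Tb_t(u)-M_tu,\qquad b_{t+1}(u)=b_t(u)-Q_t^T\Phi_t\big(p_0(u),\dots,p_t(u)\big). \tag{4}$$

Each $b_t$ is bounded in $u$, uniformly when the matrices $Q_\ell$ are bounded. It is jointly continuous in $u$ and $(\Gamma_\ell,Y_\ell,Q_\ell)_{\ell<t}$ wherever $M_0u$ has no zero entry. Indeed, every coordinate then has a nonzero gradient history.

The gradient with respect to $A$ is

$$nD_tX_t^T,\qquad\text{where}\quad D_t=n^{-1}B_t^T(B_t\Gamma_t-UY_t)\in\mathbb R^{r\times k}. \tag{5}$$

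Write $D_{t,i}$ for the $i$th row of $D_t$. For $\rho_1,\dots,\rho_t>0$ and independent standard normals $\gamma_\ell$, define

$$\psi_t(\rho_1,\dots,\rho_t)=\mathbb E\,\frac{\mu_{tt}\gamma_t^2}{\big(\sum_{\ell=1}^t\nu_{t\ell}\rho_\ell^2\gamma_\ell^2\big)^{1/2}}\in(0,\infty).$$

**Lemma A.3.** Suppose $(D_1,\dots,D_t)$ converges in law to matrices that almost surely have no zero row. Then the $i$th row of $n^{-1}g_A^tX_t$ is

$$\psi_t(\|D_{1,i}\|,\dots,\|D_{t,i}\|)\,D_{t,i}+o_P(1).$$

*Proof.* Apply Lemma A.2 to the rows of $X_1,\dots,X_t$, with the rows $D_{\ell,i}$ as parameters. The relevant expectation is

$$\mathbb E\big[\Phi_t(0,D_{1,i}\zeta_1,\dots,D_{t,i}\zeta_t)\,\zeta_t^T\big],$$

where the $\zeta_\ell\sim N(0,I_k)$ are independent. Write $D_{\ell,i}\zeta_\ell=\|D_{\ell,i}\|\gamma_\ell$. The component of $\zeta_t$ orthogonal to $D_{t,i}^T$ is independent of the $\gamma_\ell$ and has mean zero. Terms with numerator $\gamma_\ell\gamma_t$, for $\ell<t$, vanish by symmetry. The remaining term is the one stated. ∎

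Finally, let $\bar A_t$ be $A_t$ stacked above $V$. Since $\bar A_0\bar A_0^T\to I$ in probability, any finite collection of the matrices $\bar A_0X_t$ converges in law to independent standard Gaussian matrices.

## Appendix B. Proofs of Theorem 4.1 and Corollary 4.3

### B.1 Proof of Theorem 4.1

Condition on $G_0=zx_0^T$, where $z,x_0\ne0$. Put

$$s=\operatorname{sign}(A_0x_0),\qquad T=A_0A_0^T+\delta I,\qquad b=\eta T^{-1}s.$$

Almost surely $s\in\{\pm1\}^r$. The first two steps give

$$B_1=-\operatorname{sign}(z)\,b^T,\qquad g_A^1=-\omega\operatorname{sign}(b)\,\operatorname{sign}\big(G_1^T\operatorname{sign}(z)\big)^T. \tag{6}$$

We have $\mathbb E\|A_0A_0^T-I\|^2=r(r+1)/n$. By Markov's inequality, $\|A_0A_0^T-I\|\le1/(4\sqrt r)$ except with probability $16r^2(r+1)/n$. On this event,

$$\|b/\kappa-s\|\le\tfrac13,\qquad \|B_1\|_2^2\le2rn\kappa^2,\qquad \|T\|_2\le\tfrac54(1+\delta).$$

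In particular $\operatorname{sign}(b)=s$. By (6), for every $x$,

$$\|(A_2-A_1)x\|=r^{-1/2}\,\|P_1s\|\,\|g_A^1x\|. \tag{7}$$

The smallest eigenvalue of $P_1$ is at least $\eta/(2rn\kappa^2+\delta)$. This gives the second term in the maximum.

For the first term, let $v=(s_1,-s_2,0,\dots,0)^T$. Then $v^Ts=0$, so $B_1Tv=0$ and $P_1Tv=(\eta/\delta)Tv$. On the same event,

$$\|P_1s\|\ge\frac{\eta\,|v^TTs|}{\delta\,\|Tv\|}\ge\frac{\kappa}{2\delta}\,\big|\langle A_0^Tv,A_0^Ts\rangle\big|. \tag{8}$$

We now bound the probability that this inner product is small. Let $\Pi$ be the projection onto $x_0^\perp$. Condition on $A_0x_0$, which fixes $s$ and $v$. Because $v\perp s$, the vectors $\Pi A_0^Tv$ and $\Pi A_0^Ts$ are independent Gaussians, with covariances $2\Pi/n$ and $r\Pi/n$.

Given also $\Pi A_0^Ts$, the inner product in (8) is Gaussian with variance $2\|\Pi A_0^Ts\|^2/n$. Hence

$$\Pr\Big(\big|\langle A_0^Tv,A_0^Ts\rangle\big|\le\frac{\tau}{\sqrt n}\Big)\le\frac{\tau}{\sqrt\pi}\,\mathbb E\|\Pi A_0^Ts\|^{-1}\le\frac{\tau}{\sqrt\pi}\sqrt{\frac{n}{r(n-3)}}\le\tau.$$

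A union bound with (7) and (8) completes the proof. ∎

### B.2 Proof of Corollary 4.3

Part 1 follows by applying Theorem 4.1 to the columns of $X_1$.

For part 2, we first show that

$$\Delta_0=\Theta_P(\kappa_n). \tag{9}$$

By (6), $\Delta_0=n^{-1/2}\|\operatorname{sign}(z)\|\,\|b^TA_0X_0\|$. Assumption 4.2 gives $\|\operatorname{sign}(z)\|=\Theta_P(\sqrt n)$ and $\|A_0X_0\|=O_P(1)$. Also $b=\kappa_n(s+O_P(n^{-1/2}))$, uniformly over $\delta_n\ge0$.

Let $x$ be a longest column of $X_0$. For each fixed $s'\in\{\pm1\}^r$, the variable $s'^TA_0x$ is $N(0,r\|x\|^2/n)$ given $X_0$. A union bound over $s'$ gives $\|s^TA_0X_0\|=\Omega_P(1)$. This proves (9). The argument uses only the first two conditions of Assumption 4.2, and it allows $\delta_n=0$.

Thus $\Delta_0=\Theta_P(1)$ forces $\kappa_n=\Theta(1)$. Theorem 4.1 then gives

$$\|(A_2-A_1)X_1\|=\Omega_P\left(\max\Big\{\frac{\sqrt n}{\delta_n},\ \frac{n(1+\delta_n)}{n+\delta_n}\Big\}\right).$$

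If $\delta_n\le n^{1/4}$, the first term is at least $n^{1/4}$. Otherwise the second is at least $n^{1/4}/2$. ∎

## Appendix C. Proofs of Theorem 5.2 and Corollary 5.3

We use the following criterion. A nonnegative sequence is $\Theta_P(1)$ if every subsequence has a further subsequence converging in law to a limit in $(0,\infty)$.

### C.1 Proof of Theorem 5.2

Put $F(\rho)=\rho\,\psi_2(1,\rho)$.

**Lemma C.1.** Let $a_1,\dots,a_r>0$ be distinct and let $v\in\mathbb R^r\setminus\{0\}$. Then $\sum_iv_iF(a_i\rho)$ has at most countably many zeros in $\rho>0$.

*Proof.* We have

$$F(\rho)=\mathbb E\,\frac{\mu_{22}\,\rho\gamma_2^2}{(\nu_{21}\gamma_1^2+\nu_{22}\rho^2\gamma_2^2)^{1/2}}.$$

In the complex sector $|\arg\rho|<\pi/8$, the integrand is holomorphic and bounded by a constant times $|\gamma_2|$. So $F$ is analytic on $(0,\infty)$. It suffices to show that the sum is not identically zero.

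The AM–GM inequality in the denominator gives $0<F(\rho)\le C\min(1,\sqrt\rho)$. Therefore $J(z)=\int_0^\infty F(\rho)\rho^{-1-z}\,d\rho$ is finite and positive for $0<z<1/2$. If the sum vanished identically, integration would give $J(z)\sum_iv_ia_i^z=0$ on this interval. Distinct exponentials are linearly independent, so $v=0$, a contradiction. ∎

**Step 1: the rows of $B_2$.** Here $M_t\in\mathbb R^r$. Put $s=\operatorname{sign}(M_0)$. By (4), every row of $B_1$ equals $s^TQ_0$.

Since $A_1=A_0$, the matrices $\Gamma_0,Y_0,\Gamma_1,Y_1$ converge in law to independent standard Gaussians. Write $\phi(y)=\Phi_1(1,y)$. In this limit, for $u\in\{1,2\}$,

$$b_2(u)_i=\kappa s_i\Big[1+\phi\Big(\frac{\alpha_i(u)}{|M_{0,i}|}\Big)\Big],\qquad \alpha_i(u)=s_i\Big(M_1-\frac\kappa u\Gamma_1\Gamma_1^Ts\Big)_i.$$

Almost surely $\alpha_i(1)\ne0$, because $M_{1,i}$ has a density given $\Gamma_1$ and $s$. Almost surely $\alpha_i(1)\ne\alpha_i(2)$, because $(\Gamma_1\Gamma_1^Ts)_i$ is a nonzero polynomial in $\Gamma_1$.

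Let $b=b_2(1)$ and $b'=b_2(2)$. Given $Y_0,s,\Gamma_1,Y_1$, the variables $|M_{0,i}|$ are independent and have densities. By Lemma A.1, the $b_i$ are conditionally independent and atomless. Hence

$$|b_1|,\dots,|b_r|\ \text{ are almost surely nonzero and distinct.} \tag{10}$$

Next, $b_i'/b_i$ is the value at $y=1/|M_{0,i}|$ of

$$y\mapsto\frac{1+\phi(\alpha_i(2)y)}{1+\phi(\alpha_i(1)y)}.$$

This quotient of analytic functions has nonzero derivative at $0$, since $\phi(0)\ge0$ and $\phi'(0)>0$. The ratios $b_i'/b_i$ are therefore conditionally independent and atomless as well. So $b$ and $b'$ are almost surely linearly independent.

At finite width, $B_2^TB_2=(n-m)bb^T+mb'b'^T$. This matrix has rank at most two and trace $\Theta_P(n)$. The product of its two largest eigenvalues is

$$(n-m)\,m\,\big(\|b\|^2\|b'\|^2-\langle b,b'\rangle^2\big).$$

Part 1 follows.

**Step 2: the next batch is nondegenerate.** Let $\Sigma=\bar A_2\bar A_2^T$. The batch $X_2$ is Gaussian and independent of $A_2$, so $\|A_2X_2\|=O_P(1)$ implies $\|\Sigma\|=O_P(1)$.

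Because $B_1$ has rank at most one, every row of $A_2-A_0$ is a multiple of a single vector $\xi=\operatorname{sign}(X_1w)$, for some $w\in\mathbb R^k$. Given $X_1$, there are $O(n^k)$ possible vectors $\xi$, one for each face of an arrangement of $n$ hyperplanes in $\mathbb R^k$.

Let $\hat\xi=\xi/\|\xi\|$, or zero if $\xi=0$. The matrix $\bar A_0$ is independent of $X_1$, so a Gaussian union bound gives $\|\bar A_0\hat\xi\|=O_P(\sqrt{\log n/n})$. Since $\bar A_2$ and $\bar A_0$ agree on $\xi^\perp$,

$$\Sigma\succeq\bar A_0(I-\hat\xi\hat\xi^T)\bar A_0^T=I+o_P(1).$$

For $n\ge r+2$, the middle matrix is almost surely invertible for every possible $\xi$. Thus

$$\begin{pmatrix}\Gamma_2\\Y_2\end{pmatrix}=\Sigma^{1/2}N,$$

where $N$ is a standard Gaussian matrix independent of $A_0,V,X_0,X_1$.

**Step 3: the update of $A$.** Put $\hat P=P_2/\|P_2\|$, taking any fixed matrix of unit norm if $P_2=0$. The tuple

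$$\mathcal H=(\Gamma_0,Y_0,\Gamma_1,Y_1,\Sigma,\hat P)$$

is tight and independent of $N$. Pass to a subsequence on which it converges in law. In the limit, $\Sigma\succeq I$, property (10) holds, and $N$ is still independent of $\mathcal H$.

Define the limiting residuals

$$R_1=\kappa s^T\Gamma_1-Y_1,\qquad R_2=b^T\Gamma_2-Y_2.$$

Both are almost surely nonzero. Since $m=o(n)$, equation (5) shows that $D_1$ converges to $\kappa sR_1$ and $D_2$ converges to $bR_2$. The function $\psi_2$ is homogeneous of degree $-1$, so Lemma A.3 gives the joint limit in law

$$n^{-1}g_A^2X_2\ \longrightarrow\ h\,\frac{R_2}{\|R_2\|},\qquad h_i=\operatorname{sign}(b_i)\,F(|b_i|\rho),\qquad \rho=\frac{\|R_2\|}{\kappa\|R_1\|}. \tag{11}$$

Given $\mathcal H$, the residual $R_2=(b^T,-1)\Sigma^{1/2}N$ is a nondegenerate Gaussian. Hence $\rho$ has a conditional density. Apply Lemma C.1 with $a_i=|b_i|$, taking $v$ to be a nonzero row of $\hat P$ multiplied entrywise by $\operatorname{sign}(b)$. It follows that $\hat Ph\ne0$ almost surely.

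So $n^{-1}\|\hat Pg_A^2X_2\|$ has a positive finite limit along the subsequence. This proves part 2. ∎

### C.2 Proof of Corollary 5.3

**Part 1.** The gradient $G_0$ has rank one and no zero row, so (9) applies. If $\Delta_0=\Theta_P(1)$, then $\kappa_n=\Theta(1)$. Along any subsequence on which $\kappa_n$ converges, $Q_0=Q_1$ converges to a positive multiple of $I$.

Suppose also that $\|A_2X_2\|=O_P(1)$. Theorem 5.2 with $m=1$ shows that the second eigenvalue $\lambda_2$ of $B_2^TB_2$ is $\Theta_P(1)$. Whenever $\lambda_2>0$,

$$\|P_2\|\ge\frac{\eta_n}{\lambda_2+\delta_n}=\kappa_n\frac{1+\delta_n}{\lambda_2+\delta_n}.$$

This includes the case $\delta_n=0$. Hence $\|P_2\|=\Omega_P(1)$, and Theorem 5.2 gives $\|A_3X_2\|=\Omega_P(n)$.

**Part 2.** We first verify the hypotheses of Theorem 5.2. Clearly $Q_0=Q_1\to\kappa I$. The common row of $B_1$ is $a^T$, where $a=\kappa s+O_P(n^{-1/2})$. Since $P_1=\eta(naa^T+\delta I)^{-1}$,

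$$\|P_1s\|\le\kappa^{-1}\Big(\|P_1a\|+\frac\eta\delta\|\kappa s-a\|\Big)=O_P(n^{-1/2}).$$

With probability tending to one, $g_A^1=\omega s\xi^T$ with $\|\xi\|\le\sqrt n$. Thus $\|A_2\|=O_P(1)$, and so $\|A_2X_2\|=O_P(1)$. As $\|P_2\|_2=\eta/\delta$, the theorem gives $\|A_3X_2\|=\Theta_P(n)$.

For the output, continue with the subsequence of Step 3. Let $\Pi_b$ be the projection onto $b^\perp$. Then $P_2$ converges to $(\eta/\delta)\Pi_b$, and Step 3 shows that $\Pi_bh\ne0$. The limit of $Q_2$ is invertible and determined by $\Sigma$.

Every row of $B_3$ equals $(b-Q_2\varphi)^T$, where

$$\varphi=\Phi_2\big(p_0(1),\,p_1(1),\,\Gamma_2R_2^T\big).$$

Since $b^T\Pi_b=0$, equation (11) shows that the common row of $n^{-1}B_3A_3X_2$ converges in law to

$$\frac\eta\delta\,\big(\varphi^TQ_2\Pi_bh\big)\,\frac{R_2}{\|R_2\|}.$$

Condition on $\mathcal H$ and $R_2$. The vector $Q_2\Pi_bh$ is then fixed and nonzero. The pair $(\Gamma_2,R_2)$ is an invertible linear image of $N$, so $\Gamma_2R_2^T$ has a conditional density on $\mathbb R^r$. Each $\varphi_i$ depends only on the $i$th entry of that vector.

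Choose $i$ with $(Q_2\Pi_bh)_i\ne0$, and condition on the other entries. Lemma A.1 gives $\varphi^TQ_2\Pi_bh\ne0$ almost surely. ∎

### C.3 A Positive Stabilizer

Adding a fixed $\epsilon>0$ to Adam's denominator does not stabilize Problem $0$. Fix $r\ge2$ and $\eta,\delta>0$. All rows of $B_1$ still equal one vector $a^T$. Its entries converge in law to $\kappa M_{0,i}/(|M_{0,i}|+\epsilon)$, whose moduli are almost surely nonzero and distinct.

The gradient of $A$ at $t=1$ is $nax^T$, where $x=X_1R^T$ and $R=a^T\Gamma_1-Y_1$. Here $\|R\|=\Theta_P(1)$, and $\|x\|_1=\Theta_P(n)$ by Lemma A.2. For all $y$,

$$\Big|\frac{\mu_{11}y^2}{\sqrt{\nu_{11}}|y|+\epsilon}-\omega|y|\Big|\le\frac{\omega\epsilon}{\sqrt{\nu_{11}}}.$$

Substituting $y=na_ix_j$ and summing over $j$ gives $g_A^1x=\omega\|x\|_1\operatorname{sign}(a)+O_P(1)$.

The component of $\operatorname{sign}(a)$ orthogonal to $a$ has norm $\Theta_P(1)$, and $P_1$ multiplies it by $\eta/\delta$. Hence $\|(A_2-A_1)X_1\|=\Omega_P(n)$.

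## Appendix D. Proof of Theorem 6.1

### D.1 Rank Lifting along the Trajectory

Define the *limit system* to be (4) with $Q_t=\kappa I$ and independent standard Gaussian matrices $\Gamma_t,Y_t$. Put

$$K_t=\mathbb E_u[b_t(u)b_t(u)^T],\qquad C_t=\mathbb E_u[b_t(u)u^T],$$

where the expectations are over $u\sim N(0,I_d)$ only.

**Lemma D.1.** Suppose $r=1$ or $\min(k,d)\ge2$. In the limit system, the following hold almost surely for every $t\ge1$.

1. $K_t$ is positive definite.
2. If $w^Tb_{t+1}(u)=w'^Tb_t(u)$ for almost every $u$, then $w=w'$.

*Proof.* Let $\mathcal U$ be the open cone on which $M_0u$ has no zero entry. It almost surely has full measure. By continuity, a linear identity among the functions $b_t$ that holds almost everywhere holds throughout $\mathcal U$.

Each $b_\ell$ is bounded, so $p_\ell(\lambda u)/\lambda\to-M_\ell u$ as $\lambda\to\infty$. For $u\in\mathcal U$, it follows that

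$$b_t^\infty(u):=\lim_{\lambda\to\infty}b_t(\lambda u)=\kappa\operatorname{sign}(M_0u)+\kappa\sum_{\ell=1}^{t-1}\Phi_\ell(M_0u,\dots,M_\ell u). \tag{12}$$

Linear identities among the $b_t$ pass to these limits.

*Case $\min(k,d)\ge2$.* Given $Y_0$ and $Y_1$, the $2r$ rows of $M_0$ and $M_1$ are independent Gaussians with covariances of rank at least two. They are therefore pairwise linearly independent almost surely.

Fix $i$. Choose $u_*$ with $(M_0u_*)_i=0$ such that $(M_1u_*)_i$ and all other entries of $M_0u_*$ are nonzero. Near $u_*$, every term in (12) is continuous except $\kappa\operatorname{sign}((M_0u)_i)$.

Thus $w^Tb_t^\infty$ jumps by $2\kappa w_i$ across this hyperplane, for every $t\ge1$. If $w^TK_tw=0$, all these jumps vanish and $w=0$. In part 2, comparing the jumps on both sides gives $w=w'$.

*Case $r=1$.* Fix a unit vector $e\in\mathbb R^d$. Almost surely $e\in\mathcal U$. The pair $(\|\Gamma_\ell\|^2,M_\ell e)$ has a joint density and is independent of earlier steps.

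We have $b_1^\infty(e)=\pm\kappa$. For $t\ge2$, Lemma A.1 applied to the last term of (12) gives $b_t^\infty(e)\ne0$ almost surely. Let $\lambda$ be the least positive integer with $b_t(\lambda e)\ne0$. It is determined by the steps before $t$. Continuity at $\lambda e$ gives $K_t>0$.

Now condition on those steps and on $M_te$. This fixes $b_t^\infty(e)$, $b_{t+1}^\infty(e)$ and $b_t(\lambda e)$. The variable

$$p_t(\lambda e)=\|\Gamma_t\|^2b_t(\lambda e)-\lambda M_te$$

still has a density. By Lemma A.1, $b_{t+1}(\lambda e)$ has no atoms. So, almost surely,

$$b_t^\infty(e)\,b_{t+1}(\lambda e)-b_{t+1}^\infty(e)\,b_t(\lambda e)\ne0.$$

The identity in part 2 then forces $w=w'=0$. ∎

### D.2 Proof of Part 1

We prove by induction on $t$ that

$$\|A_\ell-A_0\|=O_P(n^{-1/2})\qquad\text{for all }\ell\le t. \tag{13}$$

This holds for $t=1$. Assume it for some $t\ge1$.

For $\ell\le t$, the batch $X_\ell$ is independent of $A_\ell-A_0$. Hence $\Gamma_\ell=A_0X_\ell+o_P(1)$. Also $Q_\ell\to\kappa I$ in probability. The parameters $(\Gamma_\ell,Y_\ell,Q_\ell)_{\ell\le t}$ therefore converge in law to those of the limit system.

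Apply Lemma A.2 to the rows of $U$, on the open set of parameters where $M_0$ has no zero row. Jointly with the parameters, and for $1\le\ell\le t$,

$$n^{-1}B_\ell^TB_\ell\to K_\ell,\qquad n^{-1}B_\ell^TU\to C_\ell\qquad\text{in law}.$$

By Lemma D.1, $\lambda_{\min}(B_t^TB_t)=\Theta_P(n)$, and $nP_t$ converges to $\eta K_t^{-1}$. Since $\|g_A^t\|=O(\sqrt n)$, we get $\|A_{t+1}-A_t\|=O_P(n^{-1/2})$. This completes the induction.

It follows that $\|A_tX_t\|$ and $n^{-1/2}\|B_tA_tX_t\|$ are $O_P(1)$ for every $t$. It remains to treat the increments.

By (5), $D_\ell$ converges to $K_\ell\Gamma_\ell-C_\ell Y_\ell$. In the limit system, $K_\ell$ is invertible and $\Gamma_\ell$ is independent of $(K_\ell,C_\ell,Y_\ell)$. So this matrix almost surely has no zero row. For $t\ge1$, Lemma A.3 now gives

$$(A_{t+1}-A_t)X_t\ \longrightarrow\ \Lambda_t:=-\eta K_t^{-1}\Psi_t\,(K_t\Gamma_t-C_tY_t)\qquad\text{in law},$$

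where $\Psi_t$ is diagonal with positive entries. Thus $\Lambda_t\ne0$ almost surely. This proves $\|(A_{t+1}-A_t)X_t\|=\Theta_P(1)$ and $\|A_{t+1}X_t\|=O_P(1)$.

Apply Lemma A.2 once more, with the hidden increment as an additional parameter. For $t\ge1$,

$$\Delta_t^2\ \longrightarrow\ \mathbb E_u\big\|(\Gamma_t+\Lambda_t)^Tb_{t+1}(u)-\Gamma_t^Tb_t(u)\big\|^2\qquad\text{in law}.$$

If this limit were zero, part 2 of Lemma D.1, applied to each column, would give $\Lambda_t=0$. The limit is therefore almost surely positive. Finally, $\Delta_0^2$ converges in law to $\operatorname{tr}(\Gamma_0^TK_1\Gamma_0)>0$. ∎

### D.3 Proof of Part 2

When $\min(k,d)=1$, the matrix $G_0=-UY_0X_0^T$ almost surely has rank one and no zero row. Also $\|X_0\|=\Theta_P(\sqrt n)$. We verify the last condition of Assumption 4.2.

In the notation of (6),

$$g_A^1=-\omega\operatorname{sign}(b)\operatorname{sign}(X_1w)^T,\qquad w=X_1^T(B_1A_0-UV)^T\operatorname{sign}(z).$$

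The vector

$$(B_1A_0-UV)^T\operatorname{sign}(z)=-nA_0^Tb-V^TU^T\operatorname{sign}(z)$$

is independent of $X_1$. For $n\ge r+d$ it is almost surely nonzero, because $b\ne0$ and the rows of $\bar A_0$ are linearly independent. Hence $w\ne0$ almost surely.

With $\hat w=w/\|w\|$, we obtain

$$\|g_A^1X_1\|\ge\|g_A^1X_1\hat w\|\ge\omega\|X_1\hat w\|_1=\omega n\big(\sqrt{2/\pi}+o_P(1)\big).$$

The last step is Lemma A.2, used uniformly over the unit sphere of $\mathbb R^k$. Assumption 4.2 thus holds for all sequences $\eta_n,\delta_n>0$, and Corollary 4.3 applies. ∎
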